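# A Short Proof of a Corrected Bahadur Representation for a Nonparametric Measure of Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the Bahadur-type representation that Song and Taamouti (2021) state for their quantile-based measure of heteroskedasticity. As stated, it is false: on a Gaussian family that meets their assumptions, no estimator satisfies it throughout. We identify the missing term and give a short, self-contained proof of the corrected representation. The proof covers strongly mixing data with innovations independent of the past, every dimension, and the whole original range of bandwidth exponents. A constant mean requires no condition on the first stage. For a non-constant mean, we assume that the first-stage fit is smooth and that the first-stage errors are polynomially smaller than $T^{-1/4}$, and we show that some first-stage condition is necessary. The proof counts the possible local polynomial fits and applies one martingale inequality.

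## 1 Introduction

A ratio of check losses is a natural quantile analogue of the coefficient of determination. Koenker and Machado (1999) use such a ratio in linear models, and Noh, El Ghouch and Van Keilegom (2013) study a nonparametric version. Song and Taamouti (2021), henceforth ST, apply it to regression residuals to measure heteroskedasticity. Their main result, Theorem 3, expands the estimated measure as a sample average plus $o_p(T^{-1/2})$. Their Theorem 1 is the version for a constant mean.

The argument of ST inserts the uniform Bahadur representation of Kong, Linton and Xia (2010) into the loss, and then bounds a degenerate U-statistic as in Noh et al. (2013). This route meets two difficulties. First, it treats the restricted loss like the unrestricted one. The restricted score does not have conditional mean zero, so the first stage has a first-order effect of the kind studied by Newey (1994). This effect is missing from Lemma 3 of ST, whose proof is omitted. Second, the remainder of Kong et al. has order $(\log T/(Th^d))^{3/4}$. For $h\asymp T^{-\kappa}$, this is $o(T^{-1/2})$ only when $\kappa<1/(3d)$, whereas the theorem allows $\kappa<1/(2d)$.

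Related difficulties have been handled in other ways. Mammen, Van Keilegom and Yu (2019) get past the Bahadur remainder with Edgeworth expansions, in a testing problem with independent data. Chen, Syrgkanis and Austern (2022) and Cao and Leung (2025) control plug-in errors through algorithmic stability, for independent and $\beta$-mixing data respectively.

This paper makes two contributions. First, we show that the theorem of ST cannot be proved as stated, whatever estimator is used. Second, we prove the corrected theorem by counting. For a non-constant mean, this requires rate and smoothness conditions on the first stage, which we verify for suitable local polynomial estimators. The proof imports no Bahadur representation and uses no U-statistics, blocking or coupling. Its outside tools are Freedman's inequality, the covering number of a ball of smooth functions, and the basic covariance bound for mixing variables.

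Several ingredients are borrowed. Keeping the observations near a quantile fit and aggregating the rest is the preprocessing device of Portnoy and Koenker (1997). We use it as a compression scheme in the spirit of Littlestone and Warmuth (1986). We also use the tensor construction of Smolyak (1963), an oscillation bound in the style of Bahadur (1966), and chaining as in Dudley (1967).

Section 2 sets out the model. Section 3 states the representations, Section 4 gives the counterexamples, and Section 5 concludes. Assumptions and proofs are in Appendices A.1 and A.2.

## 2 Framework

Let $(Y_t,X_t)\in\mathbb R\times\mathbb R^d$ be strictly stationary, with
$$Y_t=m(X_t)+U_t,\qquad U_t=\sigma(X_t)\epsilon_t ,\tag{1}$$
where $m$ and $\sigma>0$ are continuous. The innovation $\epsilon_t$ has mean zero and variance one. It is independent of the $\sigma$-field $\mathcal F_{t-1}$ generated by $X_t$ and by $(Y_s,X_s)$, $s<t$. Thus $X_t$ may contain lags of $Y_t$.

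Fix $\tau\in(0,1)$, and put $\psi(v)=\tau-1(v<0)$ and $\rho(v)=v\psi(v)$. Let $\xi$ be the $\tau$-quantile of $U_t$, let $\phi(x)$ be its $\tau$-quantile given $X_t=x$, and set $V_t=U_t-\phi(X_t)$. For weights $w_t=w(X_t)\ge0$, the measure of ST is
$$H=1-\frac ND,\qquad N=E[w_t\rho(V_t)],\qquad D=E[w_t\rho(U_t-\xi)].$$
We also write
$$e_t=\frac{w_t\rho(U_t-\xi)}D-1,\qquad u_t=\frac{w_t\rho(V_t)}N-1,\qquad a(x)=E[\psi(U_t-\xi)\mid X_t=x].$$
The function $a$ vanishes under homoskedasticity, but not in general. It produces the missing term.

## 3 Estimation and asymptotic representation

Given an estimator $\hat m$ of the mean, form the residuals $\hat U_t=Y_t-\hat m(X_t)$. The estimator of ST is then computed in three steps.

(i) Let $\hat\xi$ be a sample $\tau$-quantile of the residuals.

(ii) Let $\hat\phi_{-t}(X_t)$ be the value at $X_t$ of any polynomial $\pi$ of degree at most $p$ that minimizes $\sum_{s\ne t}K((X_s-X_t)/h)\,\rho(\hat U_s-\pi(X_s))$.

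(iii) Set $\hat H=1-\hat N/\hat D$, where
$$\hat N=\frac1T\sum_{t=1}^Tw_t\rho\big(\hat U_t-\hat\phi_{-t}(X_t)\big),\qquad \hat D=\frac1T\sum_{t=1}^Tw_t\rho(\hat U_t-\hat\xi).$$

Theorems 1 and 3 of ST assert that
$$\sqrt T(\hat H-H)=\frac{1-H}{\sqrt T}\sum_{t=1}^T(e_t-u_t)+o_p(1).\tag{2}$$
We now give the correct forms. Assumptions A.1–A.5 are drawn from those of ST, read as explained in Appendix A.1. They include $h\asymp T^{-\kappa}$ with $1/(2p+2+d)<\kappa<1/(2d)$.

### 3.1 Constant mean

**Theorem 1** *In model (1), let A.1–A.5 hold, let $m$ be constant, and let $\hat m$ be the sample mean. Then*
$$\sqrt T(\hat H-H)=\frac{1-H}{\sqrt T}\sum_{t=1}^T(e_t-u_t-v_t)+o_p(1),\qquad v_t=\frac{E[w_ta(X_t)]}{D\,f_U(\xi)}\,\psi(U_t-\xi),$$
*where $f_U$ is the density of $U_t$.*

Hence (2) holds if $E[w_ta(X_t)]=0$, and for independent data it holds only then. The extra term arises because $\hat\xi$ minimizes an unweighted loss while $\hat D$ is weighted.

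### 3.2 Non-constant mean

Let $\mathcal S$ be the compact neighbourhood of the support of $w$ given in A.2, and let $\|\cdot\|_{\mathcal S}$ be the supremum norm on it. We use two conditions on the first stage, for some $c_0>0$.

**F.1.** $\|\hat m-m\|_{\mathcal S}=O_p(T^{-1/4-c_0})$, and $h^{|r|}\|\partial^r\hat m\|_{\mathcal S}=O_p(T)$ for every multi-index $r$.

**F.2.** $\hat\xi-\xi=O_p(T^{-1/4-c_0})$.

**Theorem 2** *In model (1), let A.1–A.5 and F.1 hold. Then*
$$\hat N=\frac1T\sum_{t=1}^Tw_t\rho(V_t)+o_p(T^{-1/2}).\tag{3}$$
*If F.2 also holds, then*
$$\sqrt T(\hat H-H)=\frac{1-H}{\sqrt T}\sum_{t=1}^T(e_t-u_t-\hat v_t)+o_p(1),\tag{4}$$
*where $\hat v_t=D^{-1}w_ta(X_t)\{\hat m(X_t)-m(X_t)+\hat\xi-\xi\}$.*

Under these conditions, (2) is therefore true exactly when $T^{-1/2}\sum_t\hat v_t=o_p(1)$. The next result gives primitive conditions for F.1 and F.2.

**Proposition 1** *In model (1), let A.1–A.5 hold and $E\epsilon_t^4<\infty$. Suppose that $X_t$ takes values in a compact cube containing $\mathcal S$, on which the density bounds of A.2 hold and $m$ is $C^{q+1}$. Let $\hat m$ be the local polynomial least squares estimator of order $q\ge0$. Let its kernel $L\ge0$ be $C^\infty$ and compactly supported, with $L(0)>0$. If its bandwidth satisfies $h\le b=O(T^{-\beta})$ for some $\beta>1/(4q+4)$, then F.1 and F.2 hold.*

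For $q=p$, such a bandwidth with $h=o(b)$ always exists. The case $q=0$ is the Nadaraya–Watson estimator, which the proposition covers when $d=1$ and $\kappa>1/4$.

The idea behind (3) is as follows. The fitted quantile curve has error $O(\delta)$, with $\delta$ slightly below $T^{-1/4}$. We show that about $T\delta^24^j$ rounded numbers determine the curve to accuracy $\delta2^{-j}$. By a union bound, each scale $j$ then contributes about $\delta2^{-j}\sqrt{\delta^24^j}=\delta^2$ to the loss, which is negligible. It does not matter that the same data produce the fit and evaluate it.

## 4 Counterexamples

In this section the data are independent, $X_t$ is uniform on $[0,1]$, $\epsilon_t$ is standard normal and $\tau=3/4$. The weight $w$ is continuous and nonzero, and $\mathcal S\subset(0,1)$. We take $p=1$, $h=T^{-1/3}$, and a symmetric, compactly supported $C^\infty$ density $K$ with $K(0)>0$. For smooth $m$ and $\sigma$, the assumptions of ST then hold for any first-stage bandwidth $b\to0$ with $h=o(b)$.

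**Proposition 2** *Let $\sigma(x)=1+x$. There is an integer $k\ge1$ such that no sequence of statistics, put in place of $\hat H$, satisfies (2) for all the mean functions $m(x)=\lambda x^k$, $1\le\lambda\le3$.*

Theorem 3 of ST is thus false, and no choice of kernels or bandwidths repairs it. The second example shows that even (4) needs some condition on the first stage.

**Proposition 3** *Let $\sigma\equiv1$, and let $m\ne0$ be $C^\infty$ with compact support in $(0,1)\setminus\mathcal S$. Let $\hat m$ be the Nadaraya–Watson estimator with kernel $K$ and $b=1/\log T$. Then $H=0$, but $\Pr\{\hat H\ge c_1(\log T)^{-8}\}\to1$ for some $c_1>0$.*

This example also contradicts Theorem 4 of ST as stated, which gives $Th^{d/2}\hat H$ a normal limit under homoskedasticity.

## 5 Conclusion

We showed that representation (2) is false in general and proved its corrected form by counting the possible fits. For a non-constant mean, our result has two limitations. Condition F.1 is not met by first-stage kernels that are merely Lipschitz, and we do not know whether its smoothness requirement can be dropped. The correction in (4) is also left in terms of the first-stage errors, so a limit law requires an expansion of the particular smoother used. We have not derived a null distribution.

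## References

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics* 35.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics* 37.

Cao, J. and M. P. Leung (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.

Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics* 42.

Koenker, R. and J. A. F. Machado (1999). Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association* 94.

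Kong, E., O. Linton and Y. Xia (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* 26.

Littlestone, N. and M. Warmuth (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Mammen, E., I. Van Keilegom and K. Yu (2019). Expansion for moments of regression quantiles with applications to nonparametric testing. *Bernoulli* 25.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62.

Noh, H., A. El Ghouch and I. Van Keilegom (2013). Quality of fit measures in the framework of quantile regression. *Scandinavian Journal of Statistics* 40.

Portnoy, S. and R. Koenker (1997). The Gaussian hare and the Laplacian tortoise. *Statistical Science* 12.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4.

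Song, X. and A. Taamouti (2021). A nonparametric measure of heteroskedasticity. *Journal of Statistical Planning and Inference* 212.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## A Appendix: Assumptions and proofs

### A.1 Technical assumptions

**A.1.** The process $(Y_t,X_t)$ is strongly mixing, with coefficients $\gamma(k)=O(k^{-2})$.

**A.2.** The function $w\ge0$ is continuous and nonzero, with compact support $\mathcal W$. On a compact neighbourhood $\mathcal S$ of $\mathcal W$, the density of $X_t$ is bounded above and away from zero. The densities of $(X_1,X_{1+k})$ are bounded uniformly in $k\ge1$.

**A.3.** The function $\phi$ is $C^{p+1}$ on $\mathcal S$. For $x\in\mathcal S$ and $v$ near zero, the conditional density $f(v\mid x)$ of $V_t$ has a uniformly bounded derivative in $v$. The function $f(x):=f(0\mid x)$ is bounded above and away from zero on $\mathcal S$.

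**A.4.** The distribution function of $U_t$ has a bounded second derivative near $\xi$, and $f_U(\xi)>0$.

**A.5.** The kernel $K$ is a Lipschitz, compactly supported product of univariate densities. The bandwidth satisfies $h\asymp T^{-\kappa}$ with $1/(2p+2+d)<\kappa<1/(2d)$, so that $p>d/2-1$.

Model (1) and A.1–A.5 follow from the hypotheses of ST, with four points of interpretation:

- Their independence condition refers to the past of the whole process. Serially dependent innovations are not covered here.
- Their condition $h=O(T^{-\kappa})$ gives the exact order of $h$.
- Their product kernel is nonnegative.
- Their C.9 concerns $U_t$ at $\xi$, as its use for $\hat\xi$ requires.

The counterexamples do not depend on these readings. To obtain A.1, note that their C.1 gives $\sum_kk^\alpha\gamma(k)^s<\infty$ for some $0<s<1$ and $\alpha>s$. Monotonicity then gives $\gamma(k)=O(k^{-(\alpha+1)/s})$, and $(\alpha+1)/s>2$.

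### A.2 Proofs

We use three classical facts.

*Freedman's (1975) inequality.* If $d_t$ are martingale differences with $|d_t|\le B$, then for all $S,y>0$,
$$\Pr\Big\{\Big|\sum_td_t\Big|>2\sqrt{Sy}+2By,\ \ \sum_tE[d_t^2\mid\mathcal F_{t-1}]\le S\Big\}\le2e^{-y}.\tag{5}$$

*Covering numbers* (van der Vaart and Wellner, 1996, Theorem 2.7.1). On a fixed cube, the functions whose derivatives of orders $0,\dots,k$ are bounded by $M$ have an $\eta$-net of size at most $\exp\{C(M/\eta)^{d/k}\}$. All nets below are in the supremum norm.

*Covariances.* Two functions bounded by one, of observations $k$ periods apart, have covariance at most $4\gamma(k)$ in absolute value.

**Notation.** Throughout, $T$ is large. The constants in $C$ and $O(\cdot)$ do not depend on $T$, the sample, the location or the scale $j$. Put $n=Th^d$. By A.5, $1-\kappa d>1/2$ and $\kappa(p+1)>1/4$. We can therefore fix $0<c<\min(c_0,1/8)$ so that
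$$\delta=T^{-1/4-c}\quad\text{satisfies}\quad n\delta^2\ge T^{2c},\qquad h^{p+1}\le\delta/\log T.$$
Let $j^*=\lceil\log_2(1/\delta)\rceil$.

A *cell* is a half-open cube $Q$ of the grid $h\mathbb Z^d$ that meets $\mathcal W$. There are $O(h^{-d})$ cells. Write $K_x(y)=K((y-x)/h)$. Let $Q^+\subset\mathcal S$ be a cube concentric with $Q$, whose side is a fixed odd multiple of $h$, containing the support of $K_x$ for every $x\in Q$.

Fix an integer $k>3d/c$. Let $\mathcal M$ be the set of functions $\mu$ with $\|\mu-m\|_{\mathcal S}\le\delta/\log T$ and $h^{|r|}\|\partial^r\mu\|_{\mathcal S}\le T^2$ for $|r|\le k$. By F.1, $\Pr(\hat m\in\mathcal M)\to1$. After rescaling $Q^+$, the covering bound shows that
$$\mathcal M\text{ has a }\delta^2\text{-net on }Q^+\text{ of size at most }\exp(T^c).\tag{6}$$

The following objects depend on the cell. Let $P$ be the Taylor polynomial of $\phi$ of degree $p$ at a corner $x_Q$. Let $z(y)$ list the monomials of degree at most $p$ in $(y-x_Q)/h$, starting with $1$. Put
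$$z_s=z(X_s),\qquad R_s=\hat U_s-P(X_s),\qquad \mathbb E_Q[\,\cdot\,]=\frac1n\sum_{s:X_s\in Q^+}(\,\cdot\,).$$
The full-sample fit at $x\in Q$ is $P+z^\top\theta$, where $\theta$ minimizes
$$\mathbb E_Q[K_x(X_s)\rho(R_s-z_s^\top\theta)].\tag{7}$$
Define
$$\Psi_x(\theta)=\mathbb E_Q[K_x(X_s)z_s\psi(R_s-z_s^\top\theta)],\qquad A_x=\Psi_x(0),\qquad J_x=\mathbb E_Q[K_x(X_s)f(X_s)z_sz_s^\top].$$
Then $-\Psi_x(\theta)$ is a subgradient of the convex function (7).

Call observation $s$ *close* if $X_s\in Q^+$ and $|R_s|\le\delta\sup_{Q^+}|z|$. As $\theta$ ranges over $|\theta|\le\delta$, only close observations can change their contribution to $\Psi_x(\theta)$.

Five lemmas precede the proofs of the theorems. The first approximates the kernel, and the next two control the score. The fourth counts the fits, and the fifth turns that count into a bound.

**Lemma 1:** *For each $j\ge0$ there is a function $K_x^j(y)=\sum_B1(x\in B)k_B(y)$, with $|k_B|\le C$, such that $|K_x^j(y)-K_x(y)|\le C2^{-j}$ for $x\in Q$ and $y\in Q^+$. The sum runs over at most $C4^j$ fixed boxes, each a union of dyadic subcubes of $Q$ of side $h4^{-j}$.*

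**Proof of Lemma 1:** Rescale so that $Q=[0,1)^d$, and let $[v]_i$ be $v$ rounded down to a multiple of $2^{-i}$. Each univariate factor $k$ of $K$ is bounded and Lipschitz, and
$$k(y-v)=k(y)+\sum_{i\ge1}\{k(y-[v]_i)-k(y-[v]_{i-1})\}.$$
The term of index $i\ge0$ is $O(2^{-i})$ and is constant in $v$ on dyadic intervals of length $2^{-i}$. Multiply the $d$ expansions. At most $(l+1)^{d-1}$ products have indices adding up to $l$. Each is $O(2^{-l})$ and is constant in $x$ on each of $2^l$ boxes. Keeping the products with $l\le3j/2$ gives both bounds. ∎

Let $A_x^j$ and $J_x^j$ denote $A_x$ and $J_x$ computed with $K_x^j$ in place of $K_x$.

**Lemma 2:** *There are events $\Omega_T$, with probability tending to one, on which $\hat m\in\mathcal M$ and the following hold for all cells, all $x\in Q$, all $|\theta|,|\tilde\theta|\le2\delta$ and all $0\le j\le j^*$:*

*(a) $\mathbb E_Q[1]\le C$ and $C^{-1}I\le J_x\le CI$;*

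*(b) $|\Psi_x(\theta)-\Psi_x(\tilde\theta)+J_x(\theta-\tilde\theta)|\le C(\delta|\theta-\tilde\theta|^{1/2}+\delta^2)$;*

*(c) $|A_x|\le C\delta/\log T$ and $|A_x-A_x^j|\le C\delta2^{-j}$;*

*(d) at most $Cn\delta$ observations are close.*

**Proof of Lemma 2:** Cut each $Q^+$ into cubes of side $\eta h$, where $1/\eta$ is a fixed integer. By A.1 and A.2, the number of $X_s$ in such a cube has mean of order $\eta^dn$ and variance at most
$$CT\Big\{h^d+\sum_{k\ge1}\min(h^{2d},k^{-2})\Big\}\le Cn.$$
By Chebyshev's inequality, all counts are within a factor two of their means, except with probability $O(h^{-d}/n)\to0$. This gives the upper bounds in (a).

For a unit vector $\theta$, the nonnegative function $K_x(z^\top\theta)^2$ oscillates by $O(\eta)$ on each small cube. Hence
$$\theta^\top J_x\theta\ge C^{-1}h^{-d}\int K_x(y)(z(y)^\top\theta)^2\,dy-C\eta,$$
with $C$ free of $\eta$. After rescaling, the first term is a positive continuous function of $((x-x_Q)/h,\theta)$ on a fixed compact set. A small enough $\eta$ completes (a).

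Next, let $\mathcal G$ consist of $0$ and the functions $\mu-m+P-\phi+z^\top\theta$ on $Q^+$, with $\mu\in\mathcal M$ and $|\theta|\le2\delta$. Its members are $O(\delta)$. By (6), it has a $C\delta^2$-net of size at most $\exp(2T^c)$. For each cell, take any deterministic family of at most $T^C$ functions $\ell$ bounded by $C$. We claim that, with probability tending to one, for all cells, all $\ell$ and all $g,\tilde g\in\mathcal G$,
$$\Big|\mathbb E_Q\big[\ell\,\{\psi(V_s-g)-\psi(V_s-\tilde g)+f\cdot(g-\tilde g)\}\big]\Big|\le C(\delta\|g-\tilde g\|^{1/2}+\delta^2),\tag{8}$$
$$\big|\mathbb E_Q[\ell\,\psi(V_s)]\big|\le\delta/\log T.\tag{9}$$
Here $\ell,f,g,\tilde g$ are evaluated at $X_s$, and $\|\cdot\|$ is the supremum norm on $Q^+$.

Splitting $\ell$ into positive and negative parts, we may assume $\ell\ge0$. Fix $g$ and $\tilde g$ of size $O(\delta)$. By A.3, given $\mathcal F_{s-1}$, the difference $\psi(V_s-g)-\psi(V_s-\tilde g)$ has mean $-f\cdot(g-\tilde g)+O(\delta^2)$ and second moment at most $C\|g-\tilde g\|$. On the event in (a), apply (5) with $S=Cn\|g-\tilde g\|$ and $y=n\delta^2$. This gives (8), except with probability $2\exp(-T^{2c})$.

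A union bound covers all cells, all $\ell$, and all pairs of net points shifted by $\pm C\delta^2$. Every member of $\mathcal G$ lies between the two shifts of some net point. Since $\psi$ is monotone, (8) extends to all of $\mathcal G$. For (9), apply (5) with $S=Cn$ and $y=\log^2T$, and use $n^{-1/2}\le\delta T^{-c}$. This proves the claim.

For $\mu=\hat m$, we have $V_s-g(X_s)=R_s-z_s^\top\theta$. If moreover $\theta=0$, then $\|g\|=O(\delta/\log T)$, so (8) with $\tilde g=0$ and (9) give
$$\mathbb E_Q[\ell\,\psi(R_s)]=O(\delta/\log T).\tag{10}$$
Now let $\ell$ range over the coordinates of $K_xz$ and of $2^j(K_x-K_x^j)z$, for $j\le j^*$ and $x$ a lower corner of a dyadic subcube of side $h4^{-j^*}$. At these points, (8) gives (b) and (10) gives (c). Moving $x$ within its subcube leaves $K_x^j$ unchanged and changes $K_x$ by $O(\delta^2)$. So (b) and (c) hold on all of $Q$.

Finally, a close observation has $|V_s|\le C\delta$, an event of conditional probability $O(\delta)$. Inequality (5) with $S=Cn\delta$ and $y=n\delta^2$ gives (d). ∎

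The next two lemmas are deterministic statements about samples in $\Omega_T$.

**Lemma 3:** *On $\Omega_T$, for $x\in Q$ and $|\theta|,|\tilde\theta|\le\delta$,*
$$\mathbb E_Q[K_x(X_s)1(|R_s-z_s^\top\theta|<\delta^2)]\le C\delta^2,\tag{11}$$
$$|\theta-\tilde\theta|\le C(|\Psi_x(\theta)-\Psi_x(\tilde\theta)|+\delta^2).\tag{12}$$
*With or without one observation deleted, (7) has a minimizer, and every minimizer satisfies $|\theta|\le\delta$ and $|\Psi_x(\theta)|\le C\delta^2$.*

**Proof of Lemma 3:** Let $\theta_0=(\delta^2,0,\dots,0)^\top$. The left side of (11) is at most the first coordinate of $\Psi_x(\theta-\theta_0)-\Psi_x(\theta+\theta_0)$, which is $O(\delta^2)$ by Lemma 2(a) and (b). The same two parts give (12), once the term $C\delta|\theta-\tilde\theta|^{1/2}$ is absorbed by the arithmetic–geometric mean inequality.

On the sphere $|\theta|=\delta$, Lemma 2(a)–(c) gives $\theta^\top\Psi_x(\theta)\le-C^{-1}\delta^2+o(\delta^2)$. Deleting one observation changes $\Psi_x$ by $O(1/n)=o(\delta^2)$. In both cases, convexity makes the objective strictly increasing along every ray beyond the sphere. So minimizers exist and lie in the ball.

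At a minimizer, zero is a subgradient. A subgradient can differ from $-\Psi_x(\theta)$ only through the deleted observation and those with $R_s=z_s^\top\theta$. By (11), these contribute $O(\delta^2)$. ∎

Let $\hat\theta(x)$ be the minimizer of (7) of least norm, which is a Borel function of $x$. The error of the combined fit is
$$\Delta(x)=\hat m(x)+P(x)+z(x)^\top\hat\theta(x)-m(x)-\phi(x).$$
Call a deterministic class of Borel functions on $\mathcal W$ *small* if its members are $O(\delta)$ and, for each $0\le j\le j^*$, it has a $C\delta2^{-j}$-net of size at most $\exp(CT\delta^24^j\log T)$.

**Lemma 4:** *The class of all functions $\Delta$ produced by samples in $\Omega_T$ is small.*

**Proof of Lemma 4:** Lemma 3 gives $\Delta=O(\delta)$. Fix $j$. For each cell, record the following, rounding numbers to multiples of $T^{-2}$:

1. a point of the net (6) within $\delta^2$ of $\hat m$;
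2. the $O(4^j)$ bounded coefficients of the indicators $1(x\in B)$ in $A_x^j$ and $J_x^j$;
3. only if $4^j>1/\delta$, the list of pairs $(X_s,R_s)$ of the close observations.

When item 3 is present, it has at most $Cn\delta\le Cn\delta^24^j$ entries. So each cell has at most $\exp(Cn\delta^24^j\log T)$ possible records. All the cells together have at most $\exp(CT\delta^24^j\log T)$.

We claim that two samples with the same record have scores within $O(\delta2^{-j})$ of each other, uniformly in $x\in Q$ and $|\theta|\le\delta$. Rounding in item 2 costs $O(4^jT^{-2})=O(\delta^2)$. By Lemmas 1 and 2, the record therefore fixes $A_x$ and $J_x\theta$ to within $O(\delta2^{-j})$.

If $4^j\le1/\delta$, the claim follows from Lemma 2(b), because
$$\Psi_x(\theta)=A_x-J_x\theta+O(\delta^{3/2})\quad\text{and}\quad\delta^{3/2}\le\delta2^{-j}.$$

If $4^j>1/\delta$, use instead the identity
$$\Psi_x(\theta)=A_x+\frac1n\sum_{s\text{ close}}K_x(X_s)z_s\{\psi(R_s-z_s^\top\theta)-\psi(R_s)\}.$$
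Match the two lists in item 3 entry by entry. The quantities $K_x(X_s)z_s$, $R_s$ and $R_s-z_s^\top\theta$ differ between the samples by $O(T^{-2}/h)=o(\delta^2)$. A value of $\psi$ can thus differ only if its argument is below $\delta^2$ in absolute value. By (11) at $\theta$ and at $0$, the two normalized sums differ by $O(\delta^2)$. This proves the claim.

By the claim and Lemma 3, the first sample's score is $O(\delta2^{-j})$ at the minimizers of both samples. By (12), these minimizers differ by $O(\delta2^{-j})$. With item 1, so do the two functions $\Delta$. Choosing one sample for each record gives the net. ∎

**Lemma 5:** *Let $Z_t$ be uniformly bounded martingale differences with respect to $\mathcal F_t$, and let $\mathcal C$ be a small class. Then*
$$\sup_{g\in\mathcal C}\Big|\frac1T\sum_tw_tZ_tg(X_t)\Big|=O_p(\delta^2\log^2T)=o_p(T^{-1/2}).$$

**Proof of Lemma 5:** Let $g_j$ be the point of the $j$-th net nearest to $g$, and put $g_{-1}=0$. Then $g=\sum_{j=0}^{j^*}(g_j-g_{j-1})+O(\delta^2)$. The $j$-th increment is $O(\delta2^{-j})$ and ranges over at most $e^{y_j/2}$ functions, where $y_j=CT\delta^24^j\log T$. Since $X_t$ is $\mathcal F_{t-1}$-measurable, (5) applies to each of them. Except with probability $2e^{-y_j/2}$, each contributes at most
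$$C\delta2^{-j}\big(\sqrt{y_j/T}+y_j/T\big)\le C\delta^2\log T.$$
Sum over the $O(\log T)$ values of $j$. ∎

**Proof of Theorem 2:** We use the elementary bound
$$|\rho(v-r)-\rho(v)+r\psi(v)|\le|r|\,1(|v|\le|r|).\tag{13}$$
On $\Omega_T$, Lemma 3 shows that deleting one observation moves the minimizer by $O(\delta^2)$. Hence $\hat U_t-\hat\phi_{-t}(X_t)=V_t-\Delta(X_t)+O(\delta^2)$ whenever $w_t>0$, and
$$\hat N=\frac1T\sum_tw_t\rho(V_t)-\frac1T\sum_tw_t\psi(V_t)\Delta(X_t)+O\Big(\delta^2+\frac\delta T\sum_tw_t1(|V_t|\le C\delta)\Big).$$
The second term is $o_p(T^{-1/2})$ by Lemmas 4 and 5. The last is $O_p(\delta^2)$ by A.3 and Markov's inequality. This proves (3).

Now assume F.2, and put $G=\hat m-m+\hat\xi-\xi$. With probability tending to one, $G$ belongs to $\{\mu-m+r:\mu\in\mathcal M,\ |r|\le\delta\}$. By (6), this class has a $C\delta^2$-net on $\mathcal W$ of logarithmic size $O(h^{-d}T^c)=O(T\delta^2)$, so it is small. By (13) and A.4,
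$$\hat D=\frac1T\sum_tw_t\rho(U_t-\xi)-\frac1T\sum_tw_t\psi(U_t-\xi)G(X_t)+O_p(\delta^2).$$
Lemma 5 with $Z_t=\psi(U_t-\xi)-a(X_t)$ replaces $\psi(U_t-\xi)$ by $a(X_t)$. Therefore
$$\frac{\hat D}D-1=\frac1T\sum_t(e_t-\hat v_t)+o_p(T^{-1/2}),\qquad \frac{\hat N}N-1=\frac1T\sum_tu_t+o_p(T^{-1/2}).$$

Each of $e_t$ and $u_t$ is a square-integrable martingale difference plus a bounded, centred function of $X_t$. By A.1, their averages are $O_p(T^{-1/2})$. The average of $\hat v_t$ is $O_p(\delta)$. Consequently,
$$\hat H-H=\frac N{\hat D}\Big(\frac{\hat D}D-\frac{\hat N}N\Big)=\frac ND\Big(\frac{\hat D}D-\frac{\hat N}N\Big)+O_p(\delta^2),$$
which is (4). ∎

**Proof of Theorem 1:** Adding a constant to $\hat m$ shifts $\hat U_t$, $\hat\xi$ and $\hat\phi_{-t}$ equally, and leaves $\hat H$ unchanged. We may thus take $\hat m=m$, which satisfies F.1.

For $\hat\xi$ we follow Ghosh (1971). Let $\hat F$ be the empirical distribution function of the $U_t$. For fixed $r$, the variable $\sqrt T\{\hat F(\xi+r/\sqrt T)-\hat F(\xi)\}$ has mean tending to $rf_U(\xi)$. Its variance is at most $C\sum_{k\ge1}\min(T^{-1/2},k^{-2})\to0$. By monotonicity, the convergence in probability is locally uniform in $r$. Since $\sqrt T(\hat F(\xi)-\tau)=O_p(1)$, inversion gives
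$$\hat\xi-\xi=\frac1{Tf_U(\xi)}\sum_t\psi(U_t-\xi)+o_p(T^{-1/2}).$$
So F.2 holds. Insert this expansion in (4), and use $T^{-1}\sum_tw_ta(X_t)\to_pE[w_ta(X_t)]$. ∎

**Proof of Proposition 1:** Repeat the proof of Lemma 2(a) with $L$ and $b$, using $L(0)>0$ at the boundary. With probability tending to one, uniformly on the cube, each window holds $O(Tb^d)$ observations and the normalized Gram matrix has a bounded inverse. Each differentiation of the least squares formula costs a factor $O(1/b)$, and $\max_s|Y_s|=O_p(T)$. This gives the derivative bounds.

The bias is $O(b^{q+1})$ by Taylor's formula. Since $E\epsilon_t^4<\infty$, with probability tending to one no $|\epsilon_s|$ exceeds $T^{1/4}$. Truncation at that level changes the mean by $O(T^{-3/4})$. Inequality (5), with $y=\log^2T$ on a grid of mesh $T^{-2}$, then bounds the stochastic error uniformly by
$$O_p\Big(\frac{\log T}{\sqrt{Tb^d}}+\frac{T^{1/4}\log^2T}{Tb^d}\Big).$$
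As $Tb^d\ge n\asymp T^{1-\kappa d}$ and $\kappa d<1/2$, the rate in F.1 holds on the whole cube.

Finally, $\hat\xi$ is within $\max_t|\hat m(X_t)-m(X_t)|$ of a sample quantile of the $U_t$. That quantile is $\xi+O_p(T^{-1/2})$ by the preceding proof, which gives F.2. ∎

**Proof of Proposition 2:** Here $\xi>0$, so $a(x)=\tau-\Phi(\xi/(1+x))$ is strictly increasing, where $\Phi$ is the standard normal distribution function. Hence $xw(x)a(x)$ is not identically zero. By the Weierstrass theorem, $E[w_ta(X_t)X_t^k]\ne0$ for some $k\ge1$.

Write $(1-H)(e_t-u_t)=\iota(X_t,U_t)$. Neither $H$ nor the function $\iota$ depends on $\lambda$. For a statistic $\tilde H_T$, put
$$r_T(\lambda)=\sqrt T(\tilde H_T-H)-\frac1{\sqrt T}\sum_t\iota(X_t,Y_t-\lambda X_t^k),\qquad \pi_T(\lambda)=E_\lambda\min(1,|r_T(\lambda)|).$$
Suppose that $\pi_T(\lambda)\to0$ for every $\lambda\in[1,3]$. We use the averaging device of Bahadur (1964). By dominated convergence,
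$$\int_1^2\{\pi_T(\lambda)+\pi_T(\lambda+T^{-1/2})\}\,d\lambda\le2\int_1^3\pi_T(\lambda)\,d\lambda\to0.$$
So there are $\lambda_T\in[1,2]$ and $\lambda_T'=\lambda_T+T^{-1/2}$ with $\pi_T(\lambda_T)+\pi_T(\lambda_T')\to0$.

Under $\lambda_T'$, the likelihood ratio of $\lambda_T$ to $\lambda_T'$ has second moment $E\exp\{T^{-1}\sum_tX_t^{2k}/\sigma^2(X_t)\}\le e$. By the Cauchy–Schwarz inequality, both $r_T(\lambda_T)$ and $r_T(\lambda_T')$ tend to zero in probability under $\lambda_T$. Under that law, however,
$$r_T(\lambda_T')-r_T(\lambda_T)=\frac1{\sqrt T}\sum_t\{\iota(X_t,U_t)-\iota(X_t,U_t-T^{-1/2}X_t^k)\}.$$
The right side has variance $O(1/T)$, since $\iota$ is Lipschitz in its second argument. As $E[\psi(V_t)\mid X_t]=0$, its mean tends to $(1-H)E[w_ta(X_t)X_t^k]/D\ne0$. This is a contradiction. ∎

**Proof of Proposition 3:** Since $\phi\equiv\xi$, we have $N=D$ and $H=0$. Put $B_T(x)=\int K(v)m(x+bv)\,dv-m(x)$. Then $\int B_T=0$, and Taylor's formula gives $\sup|B_T|=O(b^2)$ and $\int B_T^2\asymp b^4$. For large $T$, $B_T$ vanishes on $\mathcal S$ and near $0$ and $1$.

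As in the proof of Proposition 1, the numerator and denominator of $\hat m$ are uniformly within $O_p(T^{-1/3})$ of their means. Hence $\hat m-m=B_T+O_p(T^{-1/3})$ uniformly on $[0,1]$. The derivative bounds hold as before. So F.1 holds, and (3) gives $\hat N=D+O_p(T^{-1/2})$.

Let $\xi_T$ be the $\tau$-quantile of $\epsilon_t-B_T(X_t)$, so that $\hat\xi=\xi_T+O_p(T^{-1/3})$. Since $\Phi''(\xi)\ne0$ and
$$E\,\Phi(\xi+B_T(X_t))-\tau=\tfrac12\Phi''(\xi)\int B_T^2+O(b^6),$$
we have $|\xi_T-\xi|\asymp b^4$. The function $r\mapsto E\rho(\epsilon_t-r)$ is minimized at $\xi$, with positive second derivative there. Therefore
$$\hat D=E[w_t]\,E\rho(\epsilon_t-\xi_T)+O_p(T^{-1/3})\ge D+C^{-1}b^8+O_p(T^{-1/3}).$$
With $b=1/\log T$, the claim follows from $\hat H=1-\hat N/\hat D$. ∎
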